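# Extensive information flow in ensembles of regulatory networks with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can convey only about $\frac12\log_2N$ bits to $N$ non-interacting noisy genes. We determine how the best achievable capacity scales when the targets may regulate each other and the kinetic parameters are random. Our model has synchronous discrete-time updates, Monod–Wyman–Changeux regulation, a basal leak and counting noise. For every copy number, every positive leak and every distribution of independent parameters that satisfies a first-moment condition, we construct wirings with a bounded number of regulators per gene whose exact stationary capacity is, with high probability, proportional to $N$. No wiring or choice of parameters does better by more than a constant factor. The wiring depends on the parameter distribution but not on the sampled values. It needs a time exponential in $N$, which is unavoidable when the Hill indices have finite variance. If the basal activities also have a smooth, compactly supported density, the small noise approximation around a smooth branch of stable fixed points gives at most $\log_2N+O(1)$ bits on average, for every wiring of bounded in-degree.

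## I. Introduction

Gene expression is noisy, so the levels of a set of target genes reveal only a limited amount about the regulator that drives them. The usual measure of this amount is the capacity, the mutual information between input and outputs maximized over the input distribution [1–5]. For $N$ targets that do not interact it grows as $\frac12\log_2N$, as it does for other populations of independent sensors [6].

Crisanti, De Martino and Fiorentino [1] asked how much capacity survives when the kinetic parameters are drawn at random and only the input is optimized. For non-interacting targets and small noise they found that typical motifs are nearly optimal. Similar tolerance to parameter variation has since been reported in [5,7]. They named interactions among targets as the main missing ingredient, and they also asked what happens beyond small noise. Interactions have been optimized for networks of a few genes [3,4]. To our knowledge, no regulatory network with untuned parameters has been shown to exceed logarithmic capacity.

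Here we show, in a synchronously updated model, that feedback can make the typical capacity *extensive*: a single concentration controls a number of bits proportional to the number of genes. The noise can be arbitrarily strong and the disorder arbitrarily broad, subject to a moment condition. Only the wiring is designed.

Exponential precision is known in other settings. Examples are probabilistic automata with prescribed transition probabilities [8], grid codes with prescribed tuning curves [9], and kinetic schemes with a hierarchy of widely separated rates [10]. In our networks all genes have the same time scale and the same parameter distribution.

The proof draws on the theory of reliable computation. We use von Neumann's bundles [11] in the form given by Pippenger [12], and coded memories in the tradition of Taylor and Kuznetsov [13,14]. Computation on encoded data was developed by Spielman [15], and reliable computation in a fixed homogeneous network by Gács [16]. These works assume digital components and a prepared initial state, and neither is available here.

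Sections II and III give the model, the results and the strategy. Section IV proves the main theorem and Section V discusses it. The appendices contain the upper bounds.

## II. Background

A controller with level $x\in[x_{\min},x_{\max}]$, where $0<x_{\min}<x_{\max}$, acts on $N$ genes with levels $g_i\in\{0,1/M,\dots,1\}$. The integer $M\ge1$ is the maximum number of molecules per gene. We write $g_0=x$.

A *wiring* is a directed graph on $\{0,\dots,N\}$ with no edges into $0$, and with a sign $a_{ij}=\pm1$ on each edge $j\to i$. We use the Monod–Wyman–Changeux form of regulation, as in [3], with a leak $\ell\in(0,\frac12)$:

$$
\bar g_i=\ell+\frac{1-2\ell}{1+e^{-u_i}},\qquad u_i=\theta_i+\sum_{j\to i}a_{ij}h_{ij}\ln\Big(1+\frac{g_j}{K_{ij}}\Big).\tag{1}
$$

The input is held fixed. Given the current state, all genes are updated independently according to

$$
Mg_i(t+1)\sim\mathrm{Binomial}\big(M,\bar g_i(x,\mathbf g(t))\big).\tag{2}
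$$

If the only edges are $0\to i$, this is a version of the motif of [1] with counting noise only.

The parameters are quenched and independent. The pairs $(h_{ij},K_{ij})\in(0,\infty)^2$ have one common law, and the basal activities $\theta_i\in\mathbb R$ have another. We call this ensemble $Q$ and denote its averages by $\langle\cdots\rangle$. Our only standing assumption is

$$
\langle h\ln(1+1/K)\rangle<\infty.\tag{3}
$$

At each update, each gene takes each level with probability at least $\ell^M$. There is therefore a unique stationary law $P(\mathbf g|x)$. Its capacity is

$$
I^\star=\sup_{P_{\rm x}}I(x;\mathbf g)\le N\log_2(M+1).\tag{4}
$$

We write $I^\star_t$ for the capacity of the channel $x\mapsto\mathbf g(t)$ from a fixed initial state.

The small noise approximation replaces $P(\mathbf g|x)$ by a Gaussian around a stable fixed point $\mathbf g(x)$ of $\mathbf g\mapsto\bar{\mathbf g}$. Let $\mathsf A=\partial\bar{\mathbf g}/\partial\mathbf g$ and $\mathsf D=\mathrm{diag}\big(\bar g_i(1-\bar g_i)/M\big)$ there. The covariance solves $\Sigma=\mathsf A\Sigma\mathsf A^T+\mathsf D$, and the capacity is estimated by

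$$
I^\star_{\rm SN}=\log_2Z,\qquad Z=\int_{x_{\min}}^{x_{\max}}\sqrt{\frac{\mathbf g'(x)^T\Sigma^{-1}\mathbf g'(x)}{2\pi e}}\;dx.\tag{5}
$$

Without interactions, this is the formula used in [1,2].

## III. Problem statement and proof strategy

We ask how large $I^\star$ can be when the wiring is chosen first and the parameters are then sampled from $Q$.

**Theorem 1.** *Fix $M$, $\ell$, the input range and an ensemble satisfying (3). There are constants $k,c,C>0$ such that, for every large $N$, some wiring of in-degree at most $k$ satisfies*

$$
I^\star\ge cN
$$

*with probability at least $1-e^{-N^c}$ over the parameters. On the same event, $I^\star_t\ge cN$ for every initial state and every $t\ge e^{CN}$.*

By (4), the order $N$ is optimal. As in the motif of [1], out-degrees are not restricted.

The next result shows that the usual approximation cannot detect this regime.

**Theorem 2.** *Assume also that $\langle h^2\rangle<\infty$ and that $\theta$ has a $C^1$ density supported in a compact interval. Take any wiring of in-degree at most $k\ge1$. Suppose that, for almost all $(\mathbf h,\mathbf K)$, there is a linearly stable fixed point that depends smoothly on $x$ and $\boldsymbol\theta$ throughout their intervals. Then, along this branch,*

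$$
\langle I^\star_{\rm SN}\rangle\le\log_2N+\tfrac12\log_2(Mk)+C',
$$

*where $C'$ depends only on $Q$ and the input range.*

Combining Theorem 1 with a bound of Berg–Purcell type [17] gives the scaling at every time.

**Corollary 3.** *Assume (3) and $\langle h^2\rangle<\infty$, take $k$ from Theorem 1, and start from $\mathbf g(0)=0$. Uniformly in large $N$ and $t\ge1$, the maximum of $\langle I^\star_t\rangle$ over wirings of in-degree at most $k$ is*

$$
\Theta\big(\min\{N,\log(Nt)\}\big).
$$

The network of Theorem 1 averages exponentially many one-bit measurements of $x$ and stores the average in binary. There are three difficulties.

First, no threshold is known precisely, yet each measurement must be unambiguous except with exponentially small probability. A hysteretic *sensor* achieves this, and an independent *clock* determines when it is read.

Second, order $N$ bits must be kept and updated for an exponential time. Protecting each bit by repetition would cost order $N^2$ genes. We instead let the data circulate in a ring of small coded blocks, past a small *processor*. The processor fails many times, but each failure can corrupt at most two blocks. Destroying the data then requires an exponentially unlikely number of failures in a short period.

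Third, a stationary state cannot be initialized. Every part must recover from arbitrary contents.

## IV. Analytical results

All estimates on the dynamics are uniform in $x$ and in the initial state.

### A. Logic from disordered genes

Define

$$
\psi(g)=\langle h\ln(1+g/K)\rangle,\qquad \Psi(p)=\mathbb E\,\psi\big(\mathrm{Binomial}(M,p)/M\big),\qquad \Delta=\Psi(1-\ell)-\Psi(\ell).
$$

Both functions vanish at zero and are strictly increasing, so $\Delta>0$.

A *port* is a pair $(G_+,G_-)$ of disjoint sets of $d$ genes each. Its signal is

$$
z=\frac1{d\Delta}\Big(\sum_{j\in G_+}\psi(g_j)-\sum_{j\in G_-}\psi(g_j)\Big).
$$

The port is *valid* with value $1$ if $|z-1|\le0.1$, and valid with value $0$ if $|z+1|\le0.1$.

A *unit* consists of $\tau$ layers of genes, the last of which is its output port. The first layer is regulated by some output ports, called the inputs of the unit. Each later layer is regulated by the preceding one. Any gene may also be regulated by $x$, or be unregulated. In a network of disjoint units, the output ports observed every $\tau$ updates form a Markov chain in which the units move independently. We call $\tau$ updates a *step*.

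Let $x_0=(x_{\min}+x_{\max})/2$.

**Lemma 1.** *Given $\varepsilon>0$ and finitely many Boolean functions $f$, there are $d$, $\tau$ and a unit for each $f$ that is* sound *with probability at least $1-\varepsilon$ over its parameters. Soundness means that for every $x$ and every state of the inputs, with probability at least $1-\varepsilon$, the output is valid with value $f(v_1,\dots,v_j,r_+,r_-)$, where:*

- *$v_i$ is the value of input $i$ if that input is valid;*
- *$r_+=0$ if $x\le x_0$, and $r_+=1$ if $x=x_{\max}$;*
- *$r_-=0$ if $x\ge x_0$, and $r_-=1$ if $x=x_{\min}$;*
- *in all other cases these bits are unspecified.*

*There is also a* coin *unit with no inputs. With probability at least $1-\varepsilon$ it is sound, meaning that it outputs each valid value with probability at least $0.49$.*

*Proof.* We describe a diagram with a fixed number of ports and then let $d\to\infty$.

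*Comparators.* Take $O(d)$ genes with signs $a_j$. Let them regulate every gene of $G_+$ with these signs, and every gene of $G_-$ with the opposite signs. Call $\zeta=(d\Delta)^{-1}\sum_ja_j\psi(g_j)$ the drive, and fix $\zeta_0>0$.

We claim that the following holds with probability $1-o(1)$ over the parameters. For every state of the regulators, with probability $1-o(1)$ the new signal satisfies $|z|\le1.1$, and also $|z-\operatorname{sign}\zeta|\le0.1$ if $|\zeta|\ge\zeta_0$.

Fix a state of the regulators. Call a gene of $G_\pm$ deviant if $|u\mp d\Delta\zeta|>d\Delta\zeta_0/2$. The summands in (1) are independent, and each has one of finitely many integrable laws. By the law of large numbers, a gene is deviant with probability at most some $p_d\to0$, uniformly in the state. Different genes have independent parameters, so more than $d/100$ are deviant with probability at most $4^dp_d^{d/100}$. This survives a union bound over the $(M+1)^{O(d)}$ states.

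The mean of $z$ always lies in $[-1,1]$. If $|\zeta|\ge\zeta_0$ and at most $d/100$ genes are deviant, it is within $0.01+o(1)$ of $\operatorname{sign}\zeta$. Its variance is $O(1/d)$, which proves the claim.

Comparators can copy a valid port, negate it, and take the majority of three valid ports. A port driven by $d$ unregulated genes of one sign is a constant, because $\Psi(\ell)>0$. We thus obtain every Boolean function of valid ports.

*Detectors.* Let $d$ genes be activated only by a level $y$. The average of $\Psi(\bar g)$ over them increases with $y$ and converges to a strictly increasing function $\chi(y)$ with $\chi(0)>0$. Given $y_-<y_+$, choose $\xi$ with $\chi(y_-)<\xi\chi(0)<\chi(y_+)$. Drive a port positively by these genes and negatively by $\lfloor\xi d\rfloor$ unregulated genes. With probability $1-o(1)$, in the same two senses as above, it outputs $0$ when $y\le y_-$ and $1$ when $y\ge y_+$.

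Taking $y=x$ gives $r_+$ and, after a negation, $r_-$. Taking $y$ to be the level of one unregulated gene, with $y_-=0$ and $y_+=1$, gives a biased coin. It has each valid value with probability at least $\ell^M/2$.

*Resolving invalid signals.* Copy a port into two ports with signals $z,z'$. Then repeatedly drive two new ports by $z+z'+z_{\rm coin}$, using a separate biased coin each time. If the two ports are valid and agree, the drive has their sign and size at least $0.7$, so their value is kept. Otherwise, with probability at least $\ell^M/2$ the coin is valid and does not oppose $z+z'$. The new ports are then valid and agree. A fixed number of stages therefore preserves valid values and makes any signal valid with probability as close to one as we wish.

Apply this procedure to all inputs and to both detectors, and then compute $f$. For the coin unit, take the parity of sufficiently many resolved biased coins. Pad all paths with copies to a common depth $\tau$, and finally take $d$ large. ∎

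Two consequences will be used repeatedly. First, whatever the parameters, each output port takes any prescribed state with conditional probability at least

$$
\kappa=\ell^{2dM}.
$$

Second, we may generate the chain from independent uniform variables, one for each unit and step, so that a sound logic unit behaves as in Lemma 1 whenever its variable exceeds $\varepsilon$. We then say that the unit *works*.

### B. Blocks

We use the following form of the parallel decoding theorem for expander codes [14].

*There are constants $\rho,\alpha>0$ and $k_1$ with this property. For every large $s$ divisible by a fixed integer, there are a binary linear code of length $s$ and dimension at least $\rho s$, and a map $\{0,1\}^s\to\{0,1\}^s$ of fan-in and fan-out at most $k_1$. The map at least halves the distance to a codeword whenever that distance is at most $\alpha s$.*

We may assume $\alpha\le0.01$. Put $\eta=\alpha/4$ and $\beta=\alpha/(4k_1+4)$.

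We also need samplers. There is a constant $k_0$ such that, whenever $m\le2m'$, each of $m'$ readers can be assigned a list of $k_0$ out of $m$ objects with the following property. For every subset of the objects, all but $\eta m'$ readers see its density to within $\eta$. Indeed, by Hoeffding's inequality random lists fail with probability at most $2^{m+m'}(2e^{-2\eta^2k_0})^{\eta m'}$, which is less than one for large $k_0$.

A *block* is a set of $m$ units. It is *sound* if at most $\beta m/2$ of them are unsound. It is *hit* at a step if more than $\beta m/2$ of its uniform variables are at most $\varepsilon$. Being unsound and being hit each have probability at most $(2\varepsilon^{\beta/2})^m$. Choose $\varepsilon$ so small that

$$
\varepsilon_1:=\sum_{m\ge1}(2\varepsilon^{\beta/2})^m\quad\text{satisfies}\quad2\varepsilon_1^{\beta/2}\le e^{-1}.\tag{6}
$$

Both probabilities are then at most $e^{-m}$. We apply Lemma 1 with this $\varepsilon$ to all functions of at most $2k_0+k_1+3$ bits. This fixes $d$, $\tau$, $\kappa$ and the in-degree $k$.

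A block *holds* the bit $v$ if at least a fraction $1-\alpha$ of its units are valid with value $v$. It *shows* $v$ if at least a fraction $0.6$ are. In a sound block that is not hit, all but $\beta m$ units work. Such a block performs the following operations.

**(G) Gate.** Each unit samples one or two blocks, takes the majority of each sample, and applies a Boolean function. If the input blocks show values, the output holds the correct result, since $2\eta+\beta\le\alpha$. The output may have half the size of the input, rounded up. A chain of such shrinking copies is a *funnel*.

**(R) Restoration.** Each unit samples a block and outputs $v$ if more than 70% of its sample reads $v$. Otherwise it copies a coin unit shared by the whole block. If the input holds $v$, so does the output. The output also holds $v$ if at least 35% of the input units are valid with value $v$ and the coin is valid with value $v$. This use of a shared coin comes from randomized agreement [18].

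**(T) Transport.** A block of $s$ units applies the halving map to another. Suppose that, relative to some codeword, at most $\alpha s$ input units are wrong or invalid, and at most $\beta s$ are invalid. Then the same is true of the output, since $\alpha/2+k_1\beta+\beta\le\alpha$.

### C. The sensor and the clock

The *sensor* is a block of $n$ units with its own coin. A unit outputs $1$ if $(r_+,r_-)=(1,0)$ and $0$ if $(r_+,r_-)=(0,1)$. Otherwise it applies (R) to the sensor itself.

After the first step the coin is always fresh, so the sensor is a Markov chain. Its transition probabilities are at least $\kappa^n$. Hence after $t+1$ steps it is within $(1-\kappa^n)^t$ of stationarity in total variation. Let $p(x)$ be the stationary probability that it shows $1$.

**Lemma 2.** *For a sound sensor, $p$ is continuous, $p(x_{\min})\le e^{-n}$ and $p(x_{\max})\ge1-e^{-n}$. In stationarity, the sensor shows one and the same value during $W$ consecutive steps with probability $1-O(We^{-n})$.*

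*Proof.* The transition matrix is positive and continuous in $x$, so $p$ is continuous. At either endpoint, every working unit outputs the required bit.

For the last claim suppose $x\le x_0$; the other case is symmetric. Let $\mathcal H$ be the set of states holding $0$, and $\mathcal U\supset\mathcal H$ the set of states with at least 35% valid zeros. Since $r_+=0$, the chain leaves $\mathcal H$ only when the sensor is hit. In stationarity the fluxes into and out of $\mathcal H$ are equal, so both are at most $e^{-n}$. By (R), each state of $\mathcal U\setminus\mathcal H$ moves into $\mathcal H$ with probability at least $\kappa/2$. Therefore $\mathcal U\setminus\mathcal H$ has stationary probability at most $2e^{-n}/\kappa$.

Except with probability $O(We^{-n})$, the $W$ steps contain no hit, no visit to $\mathcal U\setminus\mathcal H$ and no entry into $\mathcal H$. The sensor then stays in $\mathcal H$ or stays outside $\mathcal U$. In the latter case it has a fraction at least $0.65-\beta$ of valid ones. ∎

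The *clock* is a block of $m=\Lambda n$ units, where $\Lambda$ is a large integer constant. It has its own coin and a *seed*, which is a block of $m$ further coins. A clock unit outputs $v$ if at least 99% of its sample of the seed reads $v$. Otherwise it applies (R) to the clock itself. The clock is independent of the sensor.

Call a step $t\ge2$ a *disturbance* if the clock is hit, or if at step $t-1$ one of the two valid values occurs in less than 2% of the seed. Put

$$
T_0=\lceil0.45^{-m}\rceil,\qquad T_1=\lceil(e/\kappa)^n\rceil,\qquad J=2^{\lfloor n/4\rfloor}.
$$

**Lemma 3.** *If the clock and seed are sound, the following statements hold up to step $T_0$ with probability $1-o(1)$.*

1. *Disturbances are more than $2T_1$ apart, and none occurs in the last $T_1$ steps.*
2. *From $n^2$ steps after each disturbance until just before the next, the clock holds a constant value.*
3. *This value changes from $0$ to $1$ at more than $J^2$ disturbances.*

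We call the intervals in (2) *quiet* and the disturbances in (3) *ticks*.

*Proof.* If a value occurs in less than 2% of the seed, then at least $0.97m$ sound coins fail to output it. This has probability at most

$$
\binom m{\lceil0.97m\rceil}0.51^{0.97m}\le0.596^m.
$$

Disturbances are independent across steps, and for large $m$ each has probability at most $0.6^m$. Thus (1) fails with probability at most $2T_0T_1\,0.36^m+T_1\,0.6^m=O(T_1\,0.8^m)$. This is $o(1)$ for large $\Lambda$.

At an undisturbed step the seed overrides at most $2\eta m$ units. Since $3\eta+\beta\le\alpha$, both conclusions of (R) remain true. A held value therefore persists. If no value is held after an undisturbed step, then with probability at least $\kappa$ the coin matches the more frequent valid value, and a further undisturbed step makes the clock hold it. So the probability that (1) holds and (2) fails is at most $T_0(1-\kappa)^{n^2-2}=o(1)$.

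If all sound seed coins output $v$ and the clock is not hit at the next step, the clock then holds $v$. This happens with probability at least $0.48^m$, independently across steps. Divide time into $2J^2+4$ nearly equal parts. For large $\Lambda$, the quantity $0.48^mT_0/J^2$ grows exponentially. With probability $1-o(1)$, every part then contains such an event, with $v$ alternating between parts. This proves (3). ∎

### D. The processor

Let $\Phi:(\omega,y,b,w)\mapsto(\omega',y')$ be computed by a Boolean circuit of size at most $s^{C_1}$. The state $\omega$ has $O(s)$ bits, the symbol $y$ has at most $\rho s$ bits, and $b,w$ are single bits.

**Lemma 4.** *There is an integer $C_2\ge4$, depending only on $C_1$, with the following property. Let $s$ be large, $D=s^{C_2}+1$, $L\ge D^2$ and $n\ge s$, with $L$ and $n$ bounded by a fixed power of $s$. There is a network of $O(sL+n)$ units that reads the clock and sensor without acting on them. Its activity is divided into* slots *$t=1,2,\dots$, some of which* fail. *With probability at least $1-e^{-s/2}$ over its parameters, it has these properties.*

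*(a) There are values $\omega_t,y_t,b_t,w_t$ such that every slot that does not fail satisfies*

$$
(\omega_{t+D},\,y_{t+L})=\Phi(\omega_t,y_t,b_t,w_t).\tag{7}
$$

*In such a slot, $b_t$ and $w_t$ are the values shown at step $t$ by the clock and the sensor, whenever they show one.*

*(b) Condition on the initial state, the whole histories of the clock and sensor, and all earlier slots. Then slot $t$ fails with probability at most $e^{-s/2}$. For any prescribed $\omega$, with probability at least $\kappa^{O(s^2)}$ its output ensures that $\omega_{t+D}=\omega$ unless slot $t+D$ fails.*

*(c) If none of the $L$ slots before $t$ fails, a fixed map recovers $y_t,\dots,y_{t+L-2D}$ from the state at step $t$.*

*Proof.* The units are arranged in levels $1,\dots,L$. Slot $t$ consists of the updates of level $i$ at step $t+i$, for all $i$. Different slots thus use disjoint sets of noise variables. Level $D$ contains one block of size $s$ for each bit of $\omega$. Level $L$ is a single block of size $s$ that carries the expander encoding of $y$. These blocks, the clock and the sensor are the inputs of level $1$.

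First bring every input bit into a block of size $s$. The state blocks are copied by (G). Each unit of level $L$ is copied by all units of a new block. The clock and sensor pass through funnels, which use $O(n)$ units in total.

Pass each resulting block through $s^2$ stages of (R), with separate coins. In the absence of hits, such a chain preserves a held value. From any input, the probability that it has no hit and still ends without holding a value is at most $(1-\kappa)^{s^2-1}$.

Next use gates (G) of size $s$ to decode $y$ by iterating the halving map, to compute $\Phi$, and to encode $y'$. Pad with copies so that all paths have equal length. For suitable $C_2$ this fits in $D$ levels and uses $O(D^2)$ units.

Each of the $s$ encoded output bits now enters its own funnel, which shrinks to a single unit. These $s$ units form a block. The remaining levels, which we call the ring, transport it by (T).

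Require that every block of size at least $s$, other than this assembled one, be sound, and that at most $\beta s/2$ output funnels contain an unsound block. The funnels are independent, and each contains an unsound block with probability at most $\varepsilon_1$. By (6), the requirement fails with probability at most $s^{O(1)}e^{-s}$.

Say that a slot fails if one of these large blocks is hit, if more than $\beta s/2$ output funnels contain a hit, or if a restoring chain ends without holding a value. The same estimates give the first part of (b). The second part follows by prescribing the $O(s^2)$ ports of the state blocks.

In a slot that does not fail, define $\omega_t,y_t,b_t,w_t$ from the ends of the restoring chains, decoding in the case of $y_t$. Its state blocks at level $D$ hold the correct output. At most $\beta s$ units entering the ring are wrong or invalid, and (T) keeps this number at most $\alpha s$. So slots $t+D$ and $t+L$ read the correct outputs unless they themselves fail. For a failing slot, define its inputs by (7) where that applies, and arbitrarily otherwise. This proves (a) and (c). ∎

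Equation (7) has a simple reading. Regard $y_t$ as the content of position $t\bmod L$ of a circular *memory*. Regard the slots in one residue class modulo $D$ as the successive moves of a *thread* with internal state $\omega$. Each move reads one position and may overwrite it. A failure gives arbitrary values to one position and to the state of one thread. If $D$ and $L$ are coprime, a thread visits every position once in $L$ moves.

### E. A self-correcting register

Let $q$ be large, and divisible as required by the expander code. Put

$$
s=q^2,\qquad L=q^\nu,\qquad\delta=10^{-\nu},\qquad n=\lfloor\gamma sL\rfloor.
$$

The integer $\nu$ and the small constant $\gamma>0$ are fixed below. Note that $D$ is coprime to $L$.

#### 1. The code

By the Gilbert–Varshamov bound there is a binary linear code of length $q$, dimension $\lfloor q/4\rfloor$ and distance greater than $q/5$. Take its $\nu$-fold product [19], which encodes a $\nu$-dimensional array along each axis in turn. It has length $L$ and distance greater than $2\delta L$.

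A message bit can be recovered recursively, one axis at a time. To obtain an entry with $i$ axes decoded, compute the $q$ entries on the relevant line with $i-1$ axes decoded, and find the nearest codeword by exhaustive search. This uses $O(\nu q)$ bits of storage.

A thread cannot store the memory, which may change while it reads. We therefore need the following property.

> If all wrong answers to queries lie in a set $E$ of at most $\delta L$ positions, the recursion returns the correct bit, even if repeated queries receive different answers.

To see this, put $E_0=E$. Let $E_i$ be the set of $(\nu-i)$-tuples whose line contains more than $q/10$ points of $E_{i-1}$. By induction, entries with $i$ axes decoded are correct outside $E_i$. Whenever $E_i$ is nonempty, $|E_i|<10|E_{i-1}|/q$. Since $|E_0|\le(q/10)^\nu$, the set $E_\nu$ is empty.

A *track* consists of $\lfloor\rho s/3\rfloor$ such codewords in parallel. Distances between tracks count positions. For small $\gamma$ a track has room for an integer $0\le S<J^2$, padded with zeros. We write $\mathrm{Enc}(S)$ for its encoding. The *value* of an arbitrary track is $S$ if it is within distance $\delta L$ of $\mathrm{Enc}(S)$, and $0$ if there is no such $S$.

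Each memory symbol consists of an address tag and one entry from each of two tracks, A and B. The tags are meant to run consecutively around the memory from some origin, and the tracks are indexed from that origin.

#### 2. The program

We wish to perform, at each tick, the update

$$
\phi(S,w)=S-\lfloor S/J\rfloor+(J-1)w.\tag{8}
$$

It maps $\{0,\dots,J^2-1\}$ into itself.

Each thread has a timer that counts its moves modulo $2D\,4^q$, and any value out of range is reset to zero. The first $4^q$ moves form a *run*, and the thread is idle for the rest. At the start of a run it clears its workspace and records the clock and sensor bits $b,w$. Then it does the following.

1. It finds an origin that agrees with the largest number of tags.
2. It takes the *source* track to be A if $b=0$ and B if $b=1$. Let $S$ be the value of the source.
3. It defines the *target* memory to have correct tags and $\mathrm{Enc}(S)$ on the source. The other track is $\mathrm{Enc}(\phi(S,w))$ if $b=0$, and $\mathrm{Enc}(S)$ if $b=1$.
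4. It selects one position that differs from the target, if there is one. Wrong tags have priority, followed by wrong source entries. It stores the target symbol for that position.
5. During the last $L$ moves of the run its workspace is frozen, and it writes this symbol when the position passes.

Positions are identified from the timer. Hence, even from an arbitrary internal state, a thread writes at most once before its next run starts.

The integer $S$ is never stored in the thread. Its bits are recomputed by the recursive decoder whenever they are needed, each query costing at most $L$ moves. Since $J$ is a power of two, bits of $\phi(S,w)$ are obtained by a scan with a carry. Bits of an encoding are parities of message bits. The program thus uses $O(s)$ bits and, whatever answers it receives, at most $2^qq^{O(1)}\le4^q-L$ moves before writing.

One move is a timer update and a Turing machine step on $O(s)$ cells, with the generator matrix and the numbers $D,L,n$ hard-wired. For large $q$ it has a circuit of size $s^{C_1}$, where $C_1$ does not depend on $\nu$ or $\gamma$. We may therefore take $C_2$ from Lemma 4 and then set $\nu=4C_2+1$, so that $D^2\le L$.

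#### 3. Stability

Put

$$
\Pi=2D^24^q,\qquad W=L^2\Pi,\qquad F=\lfloor\delta L/10\rfloor.
$$

Here $\Pi$ is the period of a thread measured in steps, and $\ln W=O(q)=o(s)$. By Lemma 4(b), a given window of $W$ slots contains more than $F$ failures with probability at most

$$
(We^{-s/2})^{F+1}\le e^{-\delta sL/40}.\tag{9}
$$

The exponent is proportional to the size of the whole network.

Choose $\gamma$ so that also $\gamma\Lambda\le\delta/80$. Since $T_0\le e^{\Lambda n}$, the following event has probability $1-o(1)$:

$$
\text{every window of }W\text{ slots up to }T_0\text{ contains at most }F\text{ failures.}\tag{10}
$$

On this event, every such window contains a failure-free stretch of $4L\Pi$ slots.

Given $b$, an origin and an integer $S$, call a position *bad* if its tag or its source entry is incorrect.

**Lemma 5.** *Assume (10). Suppose that the clock holds $b$ during an interval of at least $W$ steps ending by $T_0$, and that initially at most $\delta L/2$ positions are bad. Then at most $2F$ positions are bad at the end. Suppose in addition that $b=1$, or that the sensor shows a constant $w$ during the last $W$ steps. Then the final memory differs from the full target in at most $2F$ positions.*

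*Proof.* Call a run *proper* if it starts within the interval and none of its slots fails. Call any change of the memory not made by a proper run *stray*. The initial states of the threads cause at most $D$ stray changes. Each failure causes at most two: one at its own slot, and one later write by its thread.

Suppose that at most $\delta L$ positions are ever bad during a proper run. The run then finds the correct origin. By the property of the decoder, every bit of $S$ that it computes is correct, and its distance test accepts $S$. The symbol it writes is therefore not bad. By induction on time, the number of positions that are ever bad in the first $W$ steps is at most

$$
\delta L/2+D+2F\le\delta L.
$$

Take a failure-free stretch of $4L\Pi$ slots within these steps. After its first $\Pi$ slots all runs are proper, so the bad set can only shrink. Unless it is empty, it shrinks strictly in every $2\Pi$ slots. Otherwise the tags and the source would be constant during a complete run, and that run would find and repair a bad position.

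At the end of the stretch, then, no position has been bad for at least $\Pi$ slots and no stray write is pending. The argument now restarts from this state. The next $W$ slots create at most $2F$ bad positions and contain another such stretch. This proves the first claim.

For the second claim, take a failure-free stretch within the last $W$ steps. After its first $\Pi$ slots, all proper runs have the same full target. The same shrinking argument shows that the memory equals this target at the end of the stretch. At most $2F$ stray changes follow. ∎

#### 4. Recovery from an arbitrary state

**Lemma 6.** *Condition on the histories of the clock and sensor. In any given interval of $T_1$ steps during which the clock holds $b$, with probability $1-o(1)$ there is a time at which no position is bad, for some origin and some $S$.*

*Proof.* Divide the interval into windows of $W$ slots. Consider the event that the first $D$ slots of a window set the timers so that runs of different threads never overlap, and that no later slot of the window fails. Such timer values exist because a run occupies only a fraction $1/(2D)$ of the period. By Lemma 4(b), this event has conditional probability at least

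$$
\kappa^{O(s^2D)}(1-We^{-s/2})=e^{-o(n)}.
$$

There are at least $e^{n-o(n)}$ windows, so with probability $1-o(1)$ it occurs in one of them.

In that window every run reads a memory that does not change. While the tags are imperfect, each run increases the largest number of tags agreeing with one origin. After at most $L$ runs they are perfect.

While the source is farther than $\delta L$ from every encoding, each run moves it one position closer to $\mathrm{Enc}(0)$. Within $L$ runs it therefore comes within $\delta L$ of some $\mathrm{Enc}(S)$. At most $\delta L$ more runs make it equal to $\mathrm{Enc}(S)$. All of this fits in the window. ∎

### F. The capacity: proof of Theorem 1

The sensor, clock and processor use $O(q^{\nu+2})$ genes. Given $N$, take the largest admissible $q$ for which this bound is at most $N$, and add unregulated genes as needed. Then $n=\Theta(N)$. All soundness requirements hold with probability $1-O(e^{-s/2})$, which is at least $1-e^{-N^c}$ for small $c$. Fix such parameters.

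Run the network for $T_0$ steps. Condition on a clock history satisfying Lemma 3, and consider its last $J^2$ ticks.

*The samples.* The windows of $W$ steps just before these ticks are at least $T_1$ apart, and at least $T_1$ after the start. The sensor is independent of the clock. Its trajectories in these windows are therefore within $J^2(1-\kappa^n)^{T_1-1}=o(1)$, in total variation, of independent stationary trajectories. Also $J^2We^{-n}=o(1)$. By Lemma 2, up to an event of probability $o(1)$ the sensor shows a constant value in each window, and these values are independent Bernoulli variables $w^{(1)},\dots,w^{(J^2)}$ of mean $p(x)$.

*The register.* Apply Lemma 6 to the first $T_1$ steps of the quiet interval before the first of these ticks. It provides an origin and a starting value $S$. On the event (10), apply Lemma 5 to the rest of that interval and then to each later quiet interval.

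We must check that its hypothesis propagates. The gap between quiet intervals has $n^2$ steps, much less than the idle time of a thread, so at most $D+2F$ positions change in it. A discrepancy of $2F$ at the end of one interval thus becomes at most $4F+D\le\delta L/2$ at the start of the next. There are three cases.

- If the clock keeps its value, the source still encodes $S$.
- If it changes from $1$ to $0$, the new source A encodes the same $S$.
- At the $i$-th of our ticks, the new source B encodes $\phi(S,w^{(i)})$.

At step $T_0$, the tags and track A are therefore within $2F$ positions of the encoding of the final value $S$. With probability $1-o(1)$ none of the last $L$ slots fails. By Lemma 4(c), and since $2F+2D\le\delta L$, a fixed decoder then recovers $S$ from the gene levels.

*The estimate.* Put $\hat p=S/[J(J-1)]$. By (8), a tick replaces $\hat p$ by $(1-1/J)\hat p+w/J+O(J^{-2})$. Whatever the starting value,

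$$
\hat p=\frac1J\sum_{i=1}^{J^2}\Big(1-\frac1J\Big)^{J^2-i}w^{(i)}+O(1/J).
$$

The sum has mean $p(x)+O(1/J)$ and variance at most $1/(4J)$. By Chebyshev's inequality,

$$
\Pr\big(|\hat p-p(x)|\le J^{-1/3}\big)=1-o(1).\tag{11}
$$

This is uniform in the initial state. It therefore holds at every time $t\ge\tau T_0$, by starting the argument at time $t-\tau T_0$. For the same reason it holds in the stationary state. Note that $\tau T_0\le e^{CN}$.

By Lemma 2 and the intermediate value theorem, there are at least $J^{1/3}/6$ inputs whose values of $p$ lie in $[\frac14,\frac34]$ and are $3J^{-1/3}$ apart. Let $P_{\rm x}$ be uniform on them. By (11), the input is recovered with probability $1-o(1)$. Fano's inequality gives

$$
I(x;\mathbf g)\ge(1-o(1))\log_2(J^{1/3}/6)-1=(1-o(1))\,\frac n{12}\ge cN.\qquad∎
$$

## V. Discussion

In the model (1)–(2), interactions change the best achievable capacity from logarithmic to linear in $N$. The observation of [1] that kinetic parameters need not be tuned survives this change, up to a constant factor. The sampled parameters enter our scheme only through the choice of input levels, which is the optimization allowed in [1]. Feedback is essential when $\langle h^2\rangle<\infty$. An acyclic wiring is stationary after $N$ updates, so (B1) below limits its mean capacity to $\log_2N+O(1)$.

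The result also bears on how a budget of $NM$ molecules should be divided. Lawson and Bialek [5] found that non-interacting targets transmit most when they are many and noisy. With interactions, the case $M=1$ of Theorem 1 gives a capacity proportional to the budget. By (4), this is possible only if $M$ stays bounded.

Theorem 1 establishes a limit and is not a model of an existing organism. The constant $c$ is very small, $k$ is large, and the wiring is highly structured. The proof uses synchronous updates and regulators with many targets. We have not determined the optimal constant, nor whether the result extends to continuous time or to bounded out-degree.

## Appendix A. The small noise approximation

We prove Theorem 2. The argument combines a sum rule, similar to one for linear memory networks [20], with an integration by parts of the kind introduced by Wegner [21].

Let $\mathsf R=(1-\mathsf A)^{-1}$ and $\mathbf b=\partial\bar{\mathbf g}/\partial x$, so that $\mathbf g'=\mathsf R\mathbf b$. From $\mathsf D=\Sigma-\mathsf A\Sigma\mathsf A^T$ and $\mathsf R\mathsf A=\mathsf R-1$ we obtain

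$$
\mathsf R\mathsf D\mathsf R^T=\mathsf R\Sigma+\Sigma\mathsf R^T-\Sigma.
$$

Hence the positive definite matrix $\mathsf D^{1/2}\mathsf R^T\Sigma^{-1}\mathsf R\mathsf D^{1/2}$ has trace $2\operatorname{tr}\mathsf R-N$. Bounding its largest eigenvalue by its trace gives

$$
\mathbf g'^T\Sigma^{-1}\mathbf g'\le(\mathbf b^T\mathsf D^{-1}\mathbf b)\,(2\operatorname{tr}\mathsf R-N).\tag{A1}
$$

Set $h_{i0}=0$ if there is no edge $0\to i$. Equation (1) gives

$$
0<\frac{d\bar g_i}{du_i}\le\bar g_i(1-\bar g_i),\qquad\Big|\frac{\partial u_i}{\partial x}\Big|\le\frac{h_{i0}}x.\tag{A2}
$$

Thus $\langle\mathbf b^T\mathsf D^{-1}\mathbf b\rangle\le MN\langle h^2\rangle/(4x^2)$.

Differentiating the fixed point equation with respect to $\theta_i$ shows that $\mathsf R_{ii}=du_i/d\theta_i$ along the branch. Moreover,

$$
|u_i-\theta_i|\le U_i:=\sum_{j\to i}h_{ij}\ln\Big(1+\frac{\max(1,x_{\max})}{K_{ij}}\Big),
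$$

and $\langle U_i\rangle=O(k)$ by (3). If $Q_\theta$ is the density of $\theta$, integration by parts yields

$$
\int\mathsf R_{ii}\,Q_\theta\,d\theta_i=1-\int(u_i-\theta_i)\,Q_\theta'\,d\theta_i\le1+U_i\|Q_\theta'\|_1.
$$

It follows that $\langle2\operatorname{tr}\mathsf R-N\rangle=O(kN)$. By (A1) and the Cauchy–Schwarz inequality, $\langle Z\rangle=O(N\sqrt{Mk})$. Jensen's inequality $\langle\log_2Z\rangle\le\log_2\langle Z\rangle$ completes the proof. ∎

## Appendix B. Capacity at finite time

We first record a standard bound. For any wiring, parameters and initial state, put $V=Mt\sum_ih_{i0}^2$. Then

$$
I_t^\star\le\log_2\Big(1+\sqrt V\,\ln\frac{x_{\max}}{x_{\min}}\Big)+1.\tag{B1}
$$

Indeed, by (A2), replacing $x$ by $x'$ changes the log-odds of $\bar g_i$ by at most $h_{i0}|\ln(x/x')|$. Two binomial laws whose log-odds differ by $a$ have relative entropy at most $Ma^2/8$ nats. By the chain rule, the laws of the trajectories up to time $t$ have relative entropy at most $V\ln^2(x/x')/8$. Partition the range of $\ln x$ into intervals of length at most $V^{-1/2}$. The index of the interval contributes at most the first term of (B1). Given the index, the remaining information is less than one bit.

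*Proof of Corollary 3.* The upper bound follows from (4), (B1) and Jensen's inequality.

For the lower bound with $t\ge N$, apply Theorem 1 to $\min\{N,\lfloor C^{-1}\ln t\rfloor\}$ of the genes and leave the rest unregulated.

For $1\le t<N$, let the controller activate all genes, with no other edges. The average gene level has variance at most $1/(4N)$. Its mean is continuous in $x$ and, with probability $1-o(1)$ over the parameters, covers an interval of length bounded away from zero. The Chebyshev–Fano argument of Sec. IV.F then gives order $\log N$ bits, which in this range is of order $\log(Nt)$. ∎

## References

1. A. Crisanti, A. De Martino and J. Fiorentino, *Statistics of optimal information flow in ensembles of regulatory motifs*, arXiv:1710.06686.
2. G. Tkačik, A. M. Walczak and W. Bialek, Phys. Rev. E **80**, 031920 (2009).
3. A. M. Walczak, G. Tkačik and W. Bialek, Phys. Rev. E **81**, 041905 (2010).
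4. G. Tkačik, A. M. Walczak and W. Bialek, Phys. Rev. E **85**, 041903 (2012).
5. N. Lawson and W. Bialek, *When many noisy genes optimize information flow*, arXiv:2512.14055.
6. N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).
7. M. Bauer *et al.*, *Optimization and variability can coexist*, arXiv:2505.23398.
8. F. T. Leighton and R. L. Rivest, IEEE Trans. Inf. Theory **32**, 733 (1986).
9. S. Sreenivasan and I. Fiete, Nat. Neurosci. **14**, 1330 (2011).
10. J. A. Owen and J. M. Horowitz, Nat. Commun. **14**, 1280 (2023).
11. J. von Neumann, in *Automata Studies* (Princeton University Press, 1956), p. 43.
12. N. Pippenger, *On networks of noisy gates*, Proc. 26th FOCS (1985).
13. M. G. Taylor, Bell Syst. Tech. J. **47**, 2299 (1968); A. V. Kuznetsov, Probl. Inf. Transm. **9**, 254 (1973).
14. M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inf. Theory **42**, 1710 (1996).
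15. D. A. Spielman, *Highly fault-tolerant parallel computation*, Proc. 37th FOCS (1996).
16. P. Gács, J. Stat. Phys. **103**, 45 (2001).
17. H. C. Berg and E. M. Purcell, Biophys. J. **20**, 193 (1977).
18. M. O. Rabin, *Randomized Byzantine generals*, Proc. 24th FOCS (1983).
19. P. Elias, *Error-free coding*, IRE Trans. Inf. Theory **4**, 29 (1954).
20. S. Ganguli, D. Huh and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).
21. F. Wegner, Z. Phys. B **44**, 9 (1981).
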